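\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\heading}[1]{\vspace{0.4cm}\begin{center}#1\end{center}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Multilevel Partial Importance Sampling for Derivative Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Nonparametric partial importance sampling learns a proposal for $k$ coordinates of a high-dimensional integral. Its mean square error consists of a term $V/N$ and a remainder of order $N^{-(8+k)/(4+k)}$. We improve both by evaluating the payout repeatedly at the same value of the remaining coordinates. A multilevel trial stage learns the best partial proposal with a remainder of order $N^{-2}$ once the mean square smoothness of the payout exceeds $k/2$. This covers Asian calls with $k\le3$. The rate is determined for every degree of smoothness, and a lower bound shows that no adaptive trial stage does better. We also identify the local minimax value of $V$ over all algorithms, assuming only a fourth moment. For call options it is strictly smaller than the variance of optimal stratification.

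\heading{1. INTRODUCTION}

Prices of path-dependent and multi-asset derivatives are high-dimensional integrals, and they are usually computed by Monte Carlo (MC) simulation. Much of the variance is often due to a few coordinates, such as the leading principal components of a Brownian path. It is then natural to concentrate variance reduction on these coordinates.

Importance sampling (IS) with a nonparametrically estimated proposal was analysed by Zhang (1996) and Neddermeyer (2009), and later by Delyon and Portier (2021) and Aeckerle-Willems, Klebanov, and Weissmann (2026). Neddermeyer (2008) restricted it to $k$ coordinates, which gives nonparametric partial IS (NPIS). His main theorem states that, with $M$ trial samples and $N$ further samples, the mean square error (MSE) is
\begin{equation}\label{old}
N^{-1}\bigl\{V_{\rm NPIS}+\mathcal O(M^{-4/(4+k)})\bigr\}.
\end{equation}
Two smaller constants are known. The best partial proposal has a variance $V_0\le V_{\rm NPIS}$ (Choe, Byon, and Chen 2015), and Chen and Choe (2019) learn it by kernel regression. Optimal stratification of the $k$ coordinates has a limiting variance $V_1\le V_0$ (Etor\'e et al.\ 2011; Carpentier and Munos 2012).

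These methods draw the remaining coordinates afresh for each evaluation of the payout. A pricing program, however, is free to keep them fixed while the $k$ selected coordinates vary. This article determines what that freedom is worth.

The main result concerns the remainder in (\ref{old}). We build a trial stage on the multilevel method for parametric integrals (Heinrich and Sindambiwe 1999; Heinrich 2001). It attains $V_0$, or $V_1$ if a control variate is added. Any positive degree of mean square smoothness of the payout improves the rate $M^{-4/(4+k)}$, and smoothness above $k/2$ gives the parametric rate $M^{-1}$. We prove that these rates are optimal, including a squared logarithm in the critical case. A second result concerns the leading term. We find the smallest constant $V_*$ that any algorithm attains in the local minimax sense, and we show that $V_*<V_1$ for call options.

Section 2 sets up the problem. The algorithm and its rates are given in Section 3, and $V_*$ is the subject of Section 4. Section 5 relates the results to earlier work, Section 6 applies them to options, and Section 7 concludes. The proofs are collected in the appendices.

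\heading{2. DERIVATIVE PRICING AND PARTIAL IMPORTANCE SAMPLING}

After discretization, the price of a derivative is $I=\E\varphi(X,Y)$, where $\varphi$ is the discounted payout and $(X,Y)$ is standard normal in $\RR^d$. The vector $X$ holds a subset $u$ of $k=|u|$ coordinates. We call $Y\in\RR^{d-k}$ the \emph{scenario}. The standard normal density in any dimension is denoted by $p$, and cost is the number of evaluations of $\varphi$. Put
\[
m_j(x)=\E\,\varphi(x,Y)^j\quad(j=1,2),\qquad v_0=m_2,\qquad v_1=m_2-m_1^2 .
\]
A positive density $q$ on $\RR^k$ and a control variate $c\in L^2(p)$ give the unbiased estimator
\begin{equation}\label{est}
\hat I=\int cp+\frac1N\sum_{i=1}^N\{\varphi(X^i,Y^i)-c(X^i)\}\frac{p(X^i)}{q(X^i)},
\end{equation}
with independent $X^i\sim q$ and $Y^i\sim p$. Its variance is $V(q,c)/N$, where
\[
V(q,c)=\int\frac{p^2\{v_1+(m_1-c)^2\}}{q}-\Bigl\{\int(m_1-c)p\Bigr\}^2 .
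\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{oracle}
\begin{split}
V(q,0)&=\int p^2v_0/q-I^2\ \ge\ V_0:=\bigl(\E\sqrt{v_0(X)}\bigr)^2-I^2,\\
V(q,c)&\ge\int p^2v_1/q\ \ge\ V_1:=\bigl(\E\sqrt{v_1(X)}\bigr)^2 .
\end{split}
\end{equation}
We use the index $\iota=0$ for plain IS, where $c=0$, and $\iota=1$ for IS with a control variate. The optimal proposal is proportional to $p\sqrt{v_\iota}$, and the optimal control variate is $m_1$.

NPIS assumes $\varphi\ge0$ and aims at $q\propto pm_1$, so that $V_{\rm NPIS}=I\,\E[m_2/m_1]-I^2$. The Minkowski and Cauchy--Schwarz inequalities show that $V_1\le V_0\le V_{\rm NPIS}$. The last inequality is strict unless $m_2/m_1^2$ is constant where $m_1>0$.

\heading{3. MULTILEVEL PARTIAL IMPORTANCE SAMPLING}

Let $q_0$ be a positive trial density for the scenario, and put
\[
\psi_j(x,y)=\varphi(x,y)^j\,p(y)/q_0(y).
\]
The mean of $\psi_j(x,\cdot)$ under $q_0$ is $m_j(x)$. Three parameters describe the payout; the exact conditions are in Appendix A. The moments $m_j$ have smoothness $\alpha>0$. The fluctuations $\psi_j-m_j$ have relative size $\tau\in[0,1]$, and they have smoothness $\beta\in[0,\alpha]$ in $x$ in the mean square sense. Thus $\beta=0$ asks for no smoothness of the payout itself, and a small $\tau$ expresses a low effective dimension. Define
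\[
\varrho(B)=\begin{cases}
B^{-1},&\beta>k/2,\\
B^{-1}\log^2(e+B),&\beta=k/2,\\
B^{-2\alpha/(2\alpha+k-2\beta)},&\beta<k/2,
\end{cases}
\qquad
\eps_M=\min\bigl\{\tfrac12,\ M^{-2\alpha/k}+\varrho(M/\tau^2)\bigr\},
\]
with $\varrho(\infty)=0$. For $\tau=1$, $\eps_M$ has the order of $\varrho(M)$.

Fix an integer $\kappa\ge\max(2,\alpha)$. Cover $\RR^k$ by the cubes $Q_z=z+[0,1]^k$, $z\in\mathbb Z^k$, and give them weights $a_z\propto(1+|z|)^{-k-1}$ that sum to one. On $Q_z$, let $P_l$ be tensor product Lagrange interpolation on each subcube of side $2^{-l}$, with $\kappa$ equidistant nodes per axis, endpoints included. The nodes are nested. For $\kappa=2$ this is the multilinear interpolation used by frequency polygons. With $P_{-1}=0$ and independent $Y^{l,i}\sim q_0$, put
\begin{equation}\label{ml}
\tilde m_j=\sum_{l=0}^L\frac1{n_l}\sum_{i=1}^{n_l}(P_l-P_{l-1})\psi_j(\cdot,Y^{l,i}),
\end{equation}
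where
\[
n_l=1+\bigl\lfloor\tau^24^{\alpha L}S_L\,2^{-l(k/2+\beta)}\bigr\rfloor,\qquad S_L=\sum_{l=0}^L2^{l(k/2-\beta)} .
\]
Each scenario $Y^{l,i}$ is evaluated at all nodes of level $l$.

\bigskip\hrule\medskip
\noindent\textbf{Algorithm -- Multilevel Partial Importance Sampling (MPIS)}

\smallskip\noindent{\em Stage 1: Multilevel estimation of the optimal proposal}
\begin{itemize}
\item On each cube $Q_z$, compute (\ref{ml}) with the largest $L$ that needs at most $a_zM/3$ evaluations. If there is no such $L$, set $\tilde m_j=0$ on $Q_z$.
\item Do this three times independently, and let $\hat m_j$ be the pointwise median.
\item Put $\hat c=\iota\,\hat m_1$, \ $\hat g=\{(\hat m_2-\hat c^2)^+\}^{1/2}+\eps_M$, and
\[
\hat q=(1-\eps_M)\,\frac{p\hat g}{\int p\hat g}+\eps_M\,p .
\]
\end{itemize}
{\em Stage 2: Sampling}
\begin{itemize}
\item Compute $\hat I^{\rm MPIS}$ from (\ref{est}) with $q=\hat q$ and $c=\hat c$.
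\end{itemize}
\hrule\bigskip

Stage 1 uses at most $M$ evaluations. The MSE can be bounded for all sample sizes.

\begin{thm}\label{upper}
Let $\iota\in\{0,1\}$, and let Assumptions 1--3 of Appendix A hold with constant $H$. For all $M,N\ge1$, the estimator $\hat I^{\rm MPIS}$ is unbiased and
\[
\frac{V_\iota}{N}\ \le\ \E(\hat I^{\rm MPIS}-I)^2\ \le\ \frac{V_\iota+C\eps_M}{N}.
\]
The constant $C$ depends only on $k,\alpha,\beta,\kappa$, and $H$.
\end{thm}
\noindent\emph{Proof.} See Appendix A.

\medskip
For $\alpha=2$, $\tau=1$, and $M$ proportional to $N$, the remainder $\eps_M/N$ has the following orders.
\begin{center}\small
\begin{tabular}{lccccc}
\toprule
&$k=1$&$k=2$&$k=3$&$k=4$&$k=5$\\
\midrule
NPIS, and MPIS with $\beta=0$&$N^{-9/5}$&$N^{-5/3}$&$N^{-11/7}$&$N^{-3/2}$&$N^{-13/9}$\\
MPIS with $\beta=1$&$N^{-2}$&$N^{-2}\log^2N$&$N^{-9/5}$&$N^{-5/3}$&$N^{-11/7}$\\
MPIS with $\beta=2$&$N^{-2}$&$N^{-2}$&$N^{-2}$&$N^{-2}\log^2N$&$N^{-9/5}$\\
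\bottomrule
\end{tabular}
\end{center}
For $\iota=0$ the assumptions involve only $\varphi^2$. Squaring smooths the kink of a call payout, which makes the last row available for calls (Section 6). If $k=d$ and $\varphi>0$, then $\tau=0$ and $V_0=0$. The whole MSE is then $\mathcal O(N^{-1-2\alpha/d})$, the classical optimal order of Bakhvalov (1959). For $\alpha=2$ this is $N^{-1-4/d}$, against $N^{-1-4/(4+d)}$ for NPIS.

The next theorem shows that $\eps_M$ is the exact order. A \emph{trial stage} is any randomized algorithm that evaluates $\varphi$ at no more than $M$ adaptively chosen points of $\RR^d$ and returns a pair $(\hat q,\hat c)$, with $\hat c=0$ if $\iota=0$.

\begin{thm}\label{lower}
Let $d>k$. Let either $\iota=0$ and $\tau\in[0,1]$, or $\iota=\tau=1$. If $\beta=k/2$, let $\kappa>\beta$. There are $c_0,H_0>0$, depending only on $k,\alpha,\beta,\kappa$, such that for every $M\ge1$ and every trial stage
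\[
\sup_\varphi\ \{\E V(\hat q,\hat c)-V_\iota\}\ \ge\ c_0\,\eps_M .
\]
The supremum is over the positive payouts that satisfy Assumptions 1--3 with $q_0=p$ and $H=H_0$.
\end{thm}
\noindent\emph{Proof.} See Appendix B.

\heading{4. THE SMALLEST ASYMPTOTIC VARIANCE}

By (\ref{oracle}), no estimator of the form (\ref{est}) improves on $V_1$. We now admit all estimators and charge every evaluation, including the trial stage, to the budget $N$. We assume only that $d>k$ and that $\varphi$ is a Borel function with $\E\varphi^4<\infty$.

A partial method makes no use of how scenarios are labelled by points of $\RR^{d-k}$. The matching distance between payouts is
\[
\DD(\varphi,\varphi')=\inf\|\varphi(X,Y)-\varphi'(X,Y')\|_4,
\]
where $(Y,Y')$ runs over the couplings of two standard normal vectors and is independent of $X$.

The optimal constant is a limit of finite problems. Divide $\RR^k$ into $2^{nk}$ equiprobable cells by the dyadic normal quantiles. Let $X_i$ have law $p$ conditioned on cell $i$, and let $U_i$ be uniform on $[0,1)$; these variables and $Y$ are independent. Let $\varphi_n$ be $\varphi$ clipped to $[-n,n]$, and put
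\[
\omega_i=2^{-n}\lfloor2^n\varphi_n(X_i,Y)+U_i\rfloor,\qquad G(\omega)=2^{-nk}\sum_i\omega_i .
\]
The vector $\omega$ lies in a finite grid $\Omega_n$, and $\E G=\E\varphi_n$. A \emph{tree} $\pi$ is a deterministic strategy that reads one or more distinct coordinates of $\omega\in\Omega_n$, using the values seen so far to select the next coordinate or to stop. Let $T_\pi$ be the number of values read and $\mathcal F_\pi$ the information they carry. Define
\[
W_n=\max\bigl\{\operatorname{Cov}(g(\omega),G(\omega))^2:\ \Var\E[g(\omega)\mid\mathcal F_\pi]\le\E T_\pi\text{ for all }\pi\bigr\},
\]
where $g$ runs over the real functions on $\Omega_n$.

\begin{thm}\label{const}
The limit $V_*=\lim_nW_n$ exists and has the following properties. Write $\mathrm{MSE}_N(\varphi')$ for the MSE at $\varphi'$ of an estimator that uses at most $N$ evaluations.
\begin{itemize}
\item[(a)] There is one sequence of unbiased estimators such that, for every $\varphi$,
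\[
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\DD(\varphi,\varphi')<\delta}N\,\mathrm{MSE}_N(\varphi')\le V_* .
\]
\item[(b)] Every sequence of estimators, possibly biased and adaptive, satisfies
\[
\liminf_{N\to\infty}\ \sup_{\DD(\varphi,\varphi')<\delta}N\,\mathrm{MSE}_N(\varphi')\ge V_*\qquad\text{for all }\delta>0 .
\]
\item[(c)] $\Var\E[\varphi\mid Y]\le V_*\le V_1$.
\end{itemize}
\end{thm}
\noindent\emph{Proof.} See Appendix C.

\medskip
The neighbourhoods contain all relabellings of the scenarios. Part (b) therefore does not restrict methods, such as quasi-MC, on classes of payouts that have further structure in $y$.

\heading{5. COMPARISON TO EXISTING METHODS}

Chen and Choe (2019) count a total budget $n=M+N$. For compactly supported inputs and a positive, twice differentiable $m_2$, they reach $V_0$ with an excess of order $n^{-2/(k+6)}$, up to logarithms. In this accounting Theorem \ref{upper} gives an excess of order $M/n+\eps_M$ for $M\le n/2$. With the best $M$ this is $n^{-4/(k+8)}$ for $\alpha=2$, $\beta=0$, and $n^{-1/2}$ for $\beta>k/2$. We do not claim that these two rates are optimal, since schemes with many stages can recycle their trial samples.

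Carpentier and Munos (2012) approach $V_1$ at the rate $n^{-\alpha/(k+3\alpha)}$, up to a logarithm. They treat $\alpha\le1$ and a pseudo-risk, and unlike us they allow $v_1$ to vanish. Li and Simchi-Levi (2026) obtain second-order bounds for the related problem of sequential experiments. In these models a scenario cannot be evaluated twice.

Estimator (\ref{ml}) is due to Heinrich, and its three regimes are familiar from Giles (2008). Kebaier and Lelong (2018) combine parametric IS with multilevel MC for time discretization, which is a different use of the two methods. Theorem \ref{upper} has to control $\int p^2v_\iota/\hat q$, although $\hat m_2$ can be negative and $v_\iota$ has no positive lower bound. We do this without losing a logarithm by combining the median device (Nemirovsky and Yudin 1983) with a defensive mixture (Hesterberg 1995).

The duality behind Theorem \ref{const} is modelled on Elfving's theorem for multiresponse designs (Sagnol 2011), and the optimal rule inverts an information operator as in Robins, Rotnitzky, and Zhao (1994). Schaden and Ullmann (2020) optimize linear unbiased estimators that evaluate fixed groups of models on common inputs. Theorem \ref{const} covers nonlinear, biased, and sequential estimators on a continuum of evaluation points.

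\heading{6. APPLICATION TO OPTION PRICING}

In the Black--Scholes model, Asian and basket calls have the form
\begin{equation}\label{call}
\varphi=(A-K)^+,\qquad A(x,y)=\sum_{i=1}^sw_i\exp(\mu_i\cdot x+\nu_i\cdot y),\qquad w_i,K>0 .
\end{equation}

\begin{prop}\label{calls}
Let all $\nu_i\ne0$ in (\ref{call}), and let $q_0(y)\propto e^{-|y|}$, $\kappa=2$, and $\tau=1$. Then Assumptions 1--3 hold for $\iota=0$ with $\alpha=\beta=2$, and for $\iota=1$ with $\alpha=\beta=1$. The constant $H$ depends on the contract and on $d$.
\end{prop}

\begin{prop}\label{strict}
Let $k=1$ and $\E\varphi^4<\infty$.
\begin{itemize}
\item[(a)] Let $\varphi\ge0$ be nondecreasing in $x$. If $\PP(\varphi(x,Y)>0)$ is positive for all $x$ and tends to $0$ as $x\to-\infty$, then $V_*<V_1$.
\item[(b)] If $\varphi=(e^{\mu x}S(y)-K)^+$ with $\mu,K,S>0$, then $V_*=\Var\E[\varphi\mid Y]$.
\end{itemize}
\end{prop}
\noindent\emph{Proofs.} See Appendix D.

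\heading{Example 1. Asian Call}

Take $d$ equally spaced dates, and let $x$ hold the first $k<d$ principal components of the Brownian path. The $j$th eigenvector of its covariance matrix has entries proportional to $\sin\{(2j-1)i\pi/(2d+1)\}$. They are positive for $j=1$ and nonzero for $j=d$. Hence Proposition \ref{calls} applies, and for $k=1$ so does Proposition \ref{strict}(a). MPIS has MSE $V_0/N+\mathcal O(1/(MN))$ for $k\le3$. With the control variate it has MSE $V_1/N+\mathcal O(1/(MN))$ for $k=1$. In the latter case, $V_*<V_1$.

\heading{Example 2. Multi-Asset Calls}

Neddermeyer (2008) prices calls on the average and on the maximum of assets with equal volatilities and a common positive correlation. The first principal component multiplies all prices by the same factor. Both parts of Proposition \ref{strict} apply, so for two or more assets
\[
V_*=\Var\E[\varphi\mid Y]<V_1\le V_0\le V_{\rm NPIS}.
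\]
Asymptotically, payout evaluations alone thus do as well as exact and costless integration over $x$.

\heading{7. CONCLUSION}

Reusing scenarios improves both terms of the MSE of partial IS. In the trial stage it gives the optimal rate $\eps_M$, which is parametric for Asian calls with up to three selected components. In the sampling stage it lowers the variance to $V_*$. The assumptions of Theorem \ref{upper} are not implied by those for NPIS: they concern the second moment, they require $v_\iota>0$ almost everywhere, and the gain in rate at $\tau=1$ needs $\beta>0$. Our cost model ignores the work of building and sampling $\hat q$. The estimator of Theorem \ref{const} comes without a rate and is not meant for direct implementation.

\heading{APPENDIX A: PROOF OF THEOREM 1}

\noindent\textbf{Prerequisites.}
Write $v=v_\iota$ and $\eps=\eps_M$, and let $\|\cdot\|$ be the norm of $L^2(q_0)$ in the variable $y$. Let $\Delta_h$ be any difference of order $\kappa$ and step $h>0$ along a coordinate axis of $x$ whose $\kappa+1$ points lie in one cube $Q_z$. We require numbers $b_z>0$ such that the following conditions hold, where $b=b_z$ on $Q_z$. The index is $j=2$ if $\iota=0$, and $j=1,2$ if $\iota=1$.

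\medskip\noindent{\em Assumption 1:} $|m_j|\le b^j$ and $|\Delta_hm_j|\le b^jh^\alpha$.

\medskip\noindent{\em Assumption 2:} $\|\psi_j-m_j\|\le\tau b^j$ and $\|\Delta_h(\psi_j-m_j)\|\le\tau b^jh^\beta$.

\medskip\noindent{\em Assumption 3:} $\int e^{|x|}\,b^8v^{-3}p\,dx\le H$.

\medskip
Assumption 3 plays the role of the condition $\int(\nabla^2q)^4q^{-3}<\infty$ imposed on the target proposal of NPIS. Since $v\le b^2$, it implies $\int vp\le H$. In the proofs, $C$ and $c$ are positive constants that may change from line to line.

We use the theorem of Whitney (1957, 1959): a bounded function $F$ on an interval is uniformly within $C_\kappa\sup|\Delta_hF|$ of a polynomial of degree less than $\kappa$, the supremum being over the differences inside the interval. Interpolation is bounded and reproduces these polynomials, so its error obeys the same bound with another constant. Telescoping over the $k$ axes gives
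\begin{equation}\label{whit}
\sup_{Q_z}|F-P_lF|\le C\sup_{h\le2^{-l}}\sup|\Delta_hF| .
\end{equation}
Taking inner products with unit vectors extends (\ref{whit}) to functions with values in $L^2(q_0)$.

\begin{lem}\label{four}
The errors $e_j=\hat m_j-m_j$ satisfy $\E e_j(x)^4\le Cb^{4j}e^{|x|}\eps^2$.
\end{lem}
\begin{proof}
Fix $Q_z$, and put $B=a_zM/3$ and $\lambda=\max(1,2\alpha/k)$. Suppose first that $L$ exists. The mean of $\tilde m_j$ is $P_Lm_j$, so by (\ref{whit}) its bias is at most $Cb^j2^{-\alpha L}$. By (\ref{whit}) and Assumption 2, its variance is at most
\[
Cb^{2j}\sum_{l=0}^L\tau^24^{-\beta l}/n_l\le Cb^{2j}4^{-\alpha L}.
\]
Its cost is at most $C\sum_ln_l2^{kl}\le C(2^{kL}+\tau^24^{\alpha L}S_L^2)$. Level $L+1$ is not affordable and $S_{L+1}\le CS_L$. Hence $2^{kL}\ge cB$ or $4^{\alpha L}S_L^2\ge cB/\tau^2$. In the three regimes $S_L$ has order $1$, $L+1$, and $2^{L(k/2-\beta)}$, respectively. It follows that
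\[
4^{-\alpha L}\le C\{B^{-2\alpha/k}+\varrho(B/\tau^2)\}\le Ca_z^{-\lambda}\eps,
\]
where the last step uses that $B\varrho(B)$ is nondecreasing.

If $L$ does not exist, then $B\le C$, so $a_z^{-\lambda}\eps\ge c$, while the error is $|m_j|\le b^j$. In both cases $\E(\tilde m_j-m_j)^2\le Cb^{2j}a_z^{-\lambda}\eps$.

Let $d_1,d_2,d_3$ be the errors of the three independent copies. At least two of them are as large as their median in absolute value. Thus $e_j^4\le d_1^2d_2^2+d_1^2d_3^2+d_2^2d_3^2$. Take expectations and use $a_z^{-2\lambda}\le Ce^{|x|}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{upper}.}
Conditionally on Stage 1 the estimator is unbiased, so its MSE is $\E V(\hat q,\hat c)/N$. The lower bound is (\ref{oracle}). Put $e_1=0$ if $\iota=0$, and let
\[
g=\sqrt v,\qquad w=v+e_1^2,\qquad Z=\int pg,\qquad\hat Z=\int p\hat g .
\]
It suffices to show that $\E\int p^2w/\hat q\le Z^2+C\eps$. Define
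\[
\xi=|e_1|/b+|e_2|/b^2,\qquad\zeta=b^4\xi^2/g^3,\qquad U=\int\zeta^2p .
\]
Lemma \ref{four} and Assumption 3 give $\E U\le C\eps^2$. Moreover, $e_1^2\le g\zeta$ and $\int g\zeta p\le(HU)^{1/2}$.

Let $\hat v=\hat m_2-\hat c^2$ and $\tilde g=\sqrt{\hat v^+}$. Then $\hat v-v=e_2-2m_1e_1-e_1^2\le2b^2\xi$. We distinguish two cases at each $x$.
\begin{itemize}
\item If $b^2\xi\le v/6$, then $|\hat v-v|\le3b^2\xi\le v/2$. Hence $|\tilde g-g|\le3b^2\xi/g$ and $g/\hat g\le\sqrt2$.
\item If $b^2\xi>v/6$, then $g-\tilde g\le g\le6b^2\xi/g$ and $\tilde g-g\le2b^2\xi/g$. Also $g/\hat g\le g/\eps\le36\zeta/\eps$.
\end{itemize}
In both cases $(\tilde g-g)^2\le36g\zeta$. Therefore
\[
r:=\frac{(\hat g-g)^2+e_1^2}{\hat g}\le2\eps+73\,\zeta\,\frac{g}{\hat g}\le C(\eps+\zeta^2/\eps).
\]

Suppose that $U\le1$. Then $\hat Z\le Z+\eps+6H^{1/4}\le C$. From $w/\hat g=2g-\hat g+r$ and $\hat q\ge(1-\eps)p\hat g/\hat Z$ we obtain
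\[
\int\frac{p^2w}{\hat q}\le\frac{2Z\hat Z-\hat Z^2+\hat Z\int rp}{1-\eps}\le Z^2+C(\eps+U/\eps).
\]
If $U>1$, we use $\hat q\ge\eps p$ instead and obtain $\int p^2w/\hat q\le\{H+(HU)^{1/2}\}/\eps\le CU/\eps$. The bound $Z^2+C(\eps+U/\eps)$ thus holds in both cases, and its expectation is at most $Z^2+C\eps$. \qed

\heading{APPENDIX B: PROOF OF THEOREM 2}

We use the van Trees inequality (Gill and Levit 1995). Let the parameter $t$ of a smooth model with Fisher information $\mathcal I(t)$ have the prior density
\begin{equation}\label{prior}
a^{-1}\cos^2(\pi t/2a),\qquad|t|\le a .
\end{equation}
Then every estimator satisfies $\E(\hat t-t)^2\ge(\E\mathcal I(t)+\pi^2/a^2)^{-1}$. Until Step 5, let $\tau>0$ and $B=M/\tau^2$.

\medskip\noindent\emph{Step 1: Lognormal payouts.}
We choose a finite vector $f=(f_i)$ of smooth functions of $x$, each $1$-periodic in every coordinate, such that $|f(x)|^2$ is a constant in $[1,C]$. Its first $n=J^k$ entries are orthogonal in $L^2[0,1]^k$ and have mean zero. Its last entry is the constant $1$.
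\begin{itemize}
\item For $\beta\ne k/2$, fix a smooth $\chi\ne0$ supported in $(0,1)^k$, with $\int\chi=0$ and $|\chi|\le1/2$. The first $n$ entries are the bumps $J^{-\beta}\chi(Jx-\ell)$, $\ell\in\{0,\dots,J-1\}^k$, extended periodically. One further entry is $(J^{-2\beta}-\sum_{i\le n}f_i^2)^{1/2}$. Put $a=J^{\beta-\alpha}$.
\item For $\beta=k/2$, the first $n$ entries are $|\ell|^{-k}\cos(2\pi\ell\cdot x)$, $\ell\in\{1,\dots,J\}^k$. The corresponding sines are further entries. Put $a=J^{-\kappa-k}$.
\end{itemize}
Let $t_1,\dots,t_n$ be independent with density (\ref{prior}), and let $t_i=0$ for $i>n$. For a standard normal vector $\xi$, put $\theta(x)=t\cdot f(x)$ and $\Xi(x)=\xi\cdot f(x)$. Consider the payout $e^{\theta+\tau\Xi}$, with $\xi$ as the scenario. The variance of $\Xi$ is constant. Hence $m_j$ and $v$ are constant multiples of $e^{j\theta}$ and $e^{2\theta}$, with factors in $[c,C]$. For $\iota=1$ this uses $\tau=1$.

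We check Assumptions 1--3 with a constant $b$. The fluctuation is
\[
F=e^{j\theta}(e^{j\tau\Xi}-\E e^{j\tau\Xi}),\qquad\|F\|\le C\tau .
\]
All bounds below follow from the product and chain rules, H\"older's inequality, and Gaussian moment bounds.

For the bumps, the $r$th derivatives of $\theta$ are $\mathcal O(J^{r-\alpha})$ for $r\ge0$. Those of $\Xi$ have norm $\mathcal O(J^{r-\beta})$ for $r\ge1$. Hence
\[
|\Delta_hm_j|\le C\min(J^{-\alpha},h^\kappa J^{\kappa-\alpha})\le Ch^\alpha .
\]
Further, $\|\partial^\kappa F\|\le C\tau J^{\kappa-\beta}$. In norm, $F$ is within $C\tau J^{-\beta}$ of a variable that does not depend on $x$, namely the one obtained by setting $\theta=0$ and keeping only the last entry of $f$. So $\|\Delta_hF\|\le C\tau\min(J^{-\beta},h^\kappa J^{\kappa-\beta})\le C\tau h^\beta$.

For $\beta=k/2$, the derivatives of $\theta$ up to order $\kappa$ are bounded, which gives Assumption 1. Given $h$, obtain $\Xi'$ and $F'$ by deleting the frequencies $|\ell|>1/h$ from $\Xi$. Since $\sum_{|\ell|>1/h}|\ell|^{-2k}\le Ch^{2\beta}$, we have $\|F-F'\|\le C\tau h^\beta$. Since $\kappa>\beta$,
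\[
\|\partial^r\Xi'\|^2\le C\sum_{|\ell|\le1/h}|\ell|^{2r-2k}\le Ch^{-2r(1-\beta/\kappa)},\qquad1\le r\le\kappa .
\]
Thus $\|\partial^\kappa F'\|\le C\tau h^{\beta-\kappa}$, and again $\|\Delta_hF\|\le C\tau h^\beta$. In both cases $v\ge c$, which gives Assumption 3.

\medskip\noindent\emph{Step 2: Hiding the scenario.}
Divide $\RR^{d-k}$ into $R$ equiprobable slabs, and draw independent copies $\xi^1,\dots,\xi^R$ of $\xi$. For $y$ in slab $\rho$ define
\[
\varphi(x,y)=\exp\{f(x)\cdot(t+\tau\xi^\rho)\}.
\]
Expectations over $y$ are now empirical means over $\rho$. Keep $J$ and $\tau$ fixed and let $R\to\infty$. The functions of Step 1 and their quotients $h^{-\kappa}\Delta_h$ extend continuously to a compact set of parameters $(x,h,t)$. They are dominated by $C_Je^{C_J|\xi|}$. The uniform law of large numbers therefore applies to them and to their squares.

Consequently, with probability tending to one, $\varphi$ satisfies Assumptions 1--3 with a constant $H_0$ that does not depend on $J$ or $\tau$, and $v\ge c$. In addition, its optimal proposal $q_*\propto p\sqrt v$ tends in probability to $q_\theta\propto pe^\theta$ in Hellinger distance.

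\medskip\noindent\emph{Step 3: Reduction to estimation.}
By (\ref{oracle}), with $Z=\int p\sqrt v$,
\[
V(\hat q,\hat c)-V_\iota\ge Z^2\int\frac{(q_*-\hat q)^2}{\hat q}\ge Z^2\int(\sqrt{q_*}-\sqrt{\hat q})^2 .
\]
The last integral is at most $2$. By Step 2, the supremum in the theorem is therefore at least $c\,\E\int(\sqrt{q_\theta}-\sqrt{\hat q})^2-o(1)$ as $R\to\infty$.

The ratio $q_\theta/p$ lies in a fixed interval $[c,C]$. Clip $\hat q/p$ to this interval and let $\hat\theta$ be the logarithm of the result. Put $\hat t_i=\langle\hat\theta,f_i\rangle/\|f_i\|_2^2$, with the inner product of $L^2[0,1]^k$. The function $\log(q_\theta/p)-\theta$ is constant, hence orthogonal to $f_1,\dots,f_n$. Bessel's inequality gives
\begin{equation}\label{bessel}
\E\int(\sqrt{q_\theta}-\sqrt{\hat q})^2\ge c\,\E\|\hat\theta-\log(q_\theta/p)\|_2^2\ge c\sum_{i\le n}\|f_i\|_2^2\,\E(\hat t_i-t_i)^2 .
\end{equation}

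\medskip\noindent\emph{Step 4: The information in $M$ evaluations.}
Fix the internal randomness of the algorithm. An evaluation in slab $\rho$ reveals a linear functional of $t+\tau\xi^\rho$. Orthonormalize it against the functionals already observed in that slab. Evaluation $s$ is then equivalent to observing $o_s\cdot(t+\tau\xi^\rho)$, where the unit vector $o_s$ is determined by the past. Given $t$ and the past, this observation has law $\mathcal N(o_s\cdot t,\tau^2)$. A redundant evaluation is replaced by independent noise, with $o_s=0$.

The Fisher information for $t_i$ is thus $\mathcal I_i=\tau^{-2}\E_t\sum_so_{s,i}^2$, and $\sum_i\mathcal I_i\le B$. Apply the van Trees inequality to each $t_i$ given the other coordinates, and then the inequalities of Jensen and Cauchy--Schwarz. For every $R$, the last sum in (\ref{bessel}) is at least
\[
\sum_{i\le n}\frac{\|f_i\|_2^2}{\E\mathcal I_i+\pi^2/a^2}\ge\frac{(\sum_{i\le n}\|f_i\|_2)^2}{B+n\pi^2/a^2}.
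\]
The numerator has order $J^{k-2\beta}$ for the bumps and $\log^2(1+J)$ for the cosines. Choose
\[
J=1,\qquad J=\lfloor B^{1/(3k+2\kappa)}\rfloor,\qquad J=\lceil B^{1/(2\alpha+k-2\beta)}\rceil
\]
for $\beta>k/2$, $\beta=k/2$, and $\beta<k/2$, respectively. Then $n/a^2\le CB$, and the bound is at least $c\varrho(B)$.

\medskip\noindent\emph{Step 5: The term $M^{-2\alpha/k}$.}
For $\tau=1$ this term is at most $C\varrho(M)$, so let $\iota=0$. Take $\varphi=e^\theta$, built from the bumps with $J=\lceil(2M)^{1/k}\rceil$. It satisfies the assumptions for every $\beta$ and $\tau$. At least $n/2$ bumps are never visited. Given the observations, their coefficients keep the prior law, whose variance is $ca^2$. The last sum in (\ref{bessel}) is then at least $cJ^{-2\alpha}\ge cM^{-2\alpha/k}$. \qed

\heading{APPENDIX C: PROOF OF THEOREM 3}

\noindent\textbf{Prerequisites.}
Consider a randomized procedure that can be run on every payout with a finite fourth moment, makes $T$ evaluations, and returns $Z$. Call it \emph{regular} if $1\le T\le C$, $\E Z^4\le C(1+\E\varphi^4)$, and $\E T$ and $\Var Z$ are $\DD$-continuous in $\varphi$. Its \emph{work} is $w=\E T\,\Var Z$.

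Suppose that the means of finitely many regular procedures add up to $I$ for every payout. Average $n_j$ independent runs of the $j$th procedure and add the averages. This gives a regular unbiased procedure, and by Cauchy--Schwarz the infimum of its work is
\begin{equation}\label{add}
\inf_{(n_j)}\Bigl(\sum_jn_j\E T_j\Bigr)\Bigl(\sum_j\Var Z_j/n_j\Bigr)=\Bigl(\sum_j\sqrt{w_j}\Bigr)^2 .
\end{equation}

\begin{lem}\label{select}
Given regular unbiased procedures with works $w_1,w_2,\dots$, part (a) holds with $\inf_iw_i(\varphi)$ in place of $V_*$.
\end{lem}
\begin{proof}
Fix an integer $A$. Run each of the first $A$ procedures $\lfloor\sqrt N\rfloor$ times, and select the one with the smallest empirical work. Let $\hat T$ be its empirical mean cost, $\bar T$ its maximal cost, and $N'=N-\mathcal O(\sqrt N)$ the remaining budget. Return the mean of $R=\lfloor N'/\{(1+1/A)\hat T\}\rfloor$ new runs. If fewer than $\bar T+R-s$ evaluations remain before run $s$, replace this run and all later ones by single crude MC samples.

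The budget is respected, and every run has conditional mean $I$. Given the pilot runs, $N$ times the MSE is at most
\[
(N/R)\{\Var Z+\E\varphi^2\ \PP(\text{replacement})\}.
\]
A replacement implies that $R$ unreplaced runs would have cost more than $N'-\bar T$. By Chebyshev's inequality, the empirical costs and variances are consistent and the probability of a replacement tends to zero, uniformly over $\E\varphi^4\le A$. The displayed quantity is bounded on this set. Hence there is $N_A$ such that
\[
N\,\mathrm{MSE}_N(\varphi)\le(1+1/A)\min_{i\le A}w_i(\varphi)+1/A\qquad(N\ge N_A,\ \E\varphi^4\le A).
\]
Take $N_A$ strictly increasing. Use this estimator for $N_A\le N<N_{A+1}$, and crude MC for $N<N_1$. The claim follows because fourth moments are bounded on $\DD$-balls and each $w_i$ is continuous.
\end{proof}

A \emph{rule} draws a tree at random and returns a number $Z$ that depends on the tree and on the values read. It is \emph{exact} if its mean at every fixed $\omega\in\Omega_n$ is $G(\omega)$. Let $\PP_n$ be the law of $\omega$.

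\begin{lem}\label{dual}
For each $\eta\in(0,1)$ some exact rule has work at most $W_n/(1-\eta)$ under $\PP_n$.
\end{lem}
\begin{proof}
We work in the finite-dimensional space of centred functions in $L^2(\PP_n)$. Put $G_0=G-\E G$, $t_\pi=\E T_\pi$, and $\Pi_\pi=\E[\,\cdot\mid\mathcal F_\pi]$. For a probability vector $\lambda$ on the finitely many trees, let $\Lambda_\lambda=\sum_\pi\lambda_\pi\Pi_\pi/t_\pi$. The function $2\langle g,G_0\rangle-\langle g,\Lambda_\lambda g\rangle$ is concave in $g$ and affine in $\lambda$, and the simplex is compact. The minimax theorem (Sion 1958) and homogeneity give
\[
\min_\lambda\sup_g\{2\langle g,G_0\rangle-\langle g,\Lambda_\lambda g\rangle\}
=\sup_g\Bigl\{2\langle g,G_0\rangle-\max_\pi\frac{\|\Pi_\pi g\|^2}{t_\pi}\Bigr\}=W_n .
\]
Take a minimizer and mix it, with weight $\eta$, with a tree $\pi_0$ that reads all coordinates. For the resulting $\lambda$ the operator $\Lambda_\lambda$ is invertible, and it is at least $1-\eta$ times the operator of the minimizer. So $g=\Lambda_\lambda^{-1}G_0$ satisfies $\langle g,G_0\rangle\le W_n/(1-\eta)$.

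Let $S=\sum_\pi\lambda_\pi/t_\pi$. Draw $\pi$ with probability $\lambda_\pi/(St_\pi)$ and return $Z=\E G+S\,\Pi_\pi g$. On the support of $\PP_n$, the mean of $Z$ given $\omega$ is $\E G+\Lambda_\lambda g=G$. Moreover, $\E T=1/S$ and $\Var Z=S\langle g,G_0\rangle$. Let the trees other than $\pi_0$ return $0$ on outcomes of probability zero. At each $\omega$ outside the support, choose the output of $\pi_0$ so that the mean is $G(\omega)$. The rule is now exact, and its work is unchanged.
\end{proof}

\noindent\textbf{Upper bound.}
Reading $\omega_i$ takes one evaluation, so an exact rule is a procedure with mean $\E\varphi_n$. It is regular: using the same $X_i$ and $U_i$ for two payouts shows that their laws $\PP_n$ differ by at most $2^{n+nk}\DD$ in total variation. For each $n$ the exact rules form a subset of a Euclidean space, and the work is continuous on it. Choose a countable dense subset. Combine each of its members, as in (\ref{add}), with crude MC for $\varphi-\varphi_n$. The resulting countable list does not depend on $\varphi$. By Lemma \ref{dual},
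\[
\inf_iw_i(\varphi)\le\inf_n\bigl(\sqrt{W_n}+\|\varphi-\varphi_n\|_2\bigr)^2\le\liminf_nW_n .
\]
Lemma \ref{select} gives (a) with $\liminf_nW_n$.

\medskip\noindent\textbf{Lower bound.}
Let $i(x)$ be the cell of $x$. Then
\[
\|\varphi(X,Y)-\omega_{i(X)}\|_4\le2\|\varphi-\E[\varphi\mid i(X),Y]\|_4+\|\varphi-\varphi_n\|_4+2^{-n},
\]
which tends to zero by martingale convergence. Fix any $n$ for which it is below $\delta/2$. Let $g$ be a centred maximizer for $W_n$. For a small $a$, draw $t$ from (\ref{prior}), and draw $\omega^1,\dots,\omega^R$ independently from $(1+tg)\PP_n$. With the slabs of Appendix B, set $\varphi'(x,y)=\omega^\rho_{i(x)}$ for $y$ in slab $\rho$.

If the empirical law of the $\omega^\rho$ is within $\eta$ of $\PP_n$ in total variation, then $\DD(\varphi,\varphi')\le\delta/2+2n\eta^{1/4}$. For small $a$, therefore, $\DD(\varphi,\varphi')<\delta$ with probability tending to one as $R\to\infty$. The integral of $\varphi'$ differs from $\E G+t\operatorname{Cov}(g,G)$ by $\mathcal O(R^{-1/2})$ in $L^2$.

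Fix the internal randomness of an estimator. The score of one vector is $g_t=g/(1+tg)$. The score of the observations is $\sum_\rho M_\rho$, where $M_\rho$ is the conditional mean of $g_t(\omega^\rho)$ given the observations. Each possible record of observations is a product event, so $M_\rho$ depends only on the values read from $\omega^\rho$. As the evaluations proceed, the $M_\rho$ are martingales. At each step only one of them moves, and which one is determined by the past. They are therefore orthogonal.

Given all other vectors, the estimator either never reads $\omega^\rho$ or reads it according to a tree. If $T_\rho$ is the number of values read from it, then $\E_tM_\rho^2\le J_a\E_tT_\rho$, where
\[
J_a=\sup_{|t|\le a}\max_\pi\frac{\E_t(\E_t[g_t\mid\mathcal F_\pi])^2}{\E_tT_\pi}.
\]
So the Fisher information is at most $NJ_a$. By continuity, $\limsup_{a\to0}J_a\le1$.

Clipping the estimator to $[-n,n]$ does not increase its error at $\varphi'$, and it makes the loss bounded. The van Trees inequality and $R\to\infty$ now give
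\[
\sup_{\DD(\varphi,\varphi')<\delta}\mathrm{MSE}_N(\varphi')\ge\frac{W_n}{NJ_a+\pi^2/a^2}.
\]
Let $N\to\infty$ and then $a\to0$. This proves (b) with $\limsup_nW_n$. Comparison with the upper bound shows that $W_n$ converges.

\medskip\noindent\textbf{Part (c).}
Every exact rule has work at least $\Var G\ge\Var\E[\varphi_n\mid Y]$. Lemma \ref{dual} then gives the first inequality. By (b), Lemma \ref{select}, and (\ref{add}), regular procedures whose means always add up to the integral satisfy
\begin{equation}\label{sub}
\sqrt{V_*}\le\sum_j\sqrt{w_j(\varphi)} .
\end{equation}
Let $m=m_1$, $\sigma=\sqrt{v_1}$, and $I$ belong to the fixed payout $\varphi$. Let $0\le\tilde p\le p$ with $\int\tilde p>0$. Run on a payout $\varphi'$ with conditional mean $m'$, the procedure
\begin{equation}\label{single}
Z=I+\{\varphi'(X,Y)-m(X)\}\,\tilde p(X)/q(X),\qquad X\sim q\propto\tilde p\,(\sigma+\eta),
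\end{equation}
has mean $I+\int(m'-m)\tilde p$. It is regular because $\tilde p/q$ is bounded. Its work at $\varphi$ tends to $(\int\sigma\tilde p)^2$ as $\eta\to0$. Taking $\tilde p=p$ in (\ref{sub}) gives $V_*\le V_1$. \qed

\heading{APPENDIX D: PROOFS OF THE PROPOSITIONS}

\noindent\textbf{Proof of Proposition \ref{calls}.}
Constants may depend on the contract and on $d$. For $x\in Q_z$, the function $A$ and its first two derivatives in $x$ are bounded by $CA(z,y)$. So there is $K'>0$, not depending on $z$, such that $\varphi(x,y)>0$ implies $A(z,y)\ge K'$. For $j=1,2$, the derivatives of $\varphi^j$ of order $j-1$ are locally Lipschitz. Its derivatives in $x$ of order at most $j$ are bounded almost everywhere by $CA(z,y)^j\mathbf 1\{A(z,y)\ge K'\}$.

Let $y_z$ be a point of smallest norm with $A(z,y_z)\ge K'$, and let $r=|y_z|$. Since $\nu_1\ne0$, we have $r\le C(1+|z|)$. Hence
\[
\bigl\|A(z,\cdot)^j\mathbf 1\{A(z,\cdot)\ge K'\}\,p/q_0\bigr\|^2\le Ce^{C|z|}\int_{|y|\ge r}e^{C|y|-|y|^2}dy\le Ce^{C|z|-r^2}.
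\]
Assumptions 1 and 2 follow in both cases, with $b_z=Ce^{C|z|-r^2/4}$.

Some summand $i$ of $A(z,y_z)$ is at least $K'/s$. Move a bounded distance from $y_z$ in the direction $\nu_i$. This gives a unit cube, with one side parallel to $\nu_i$, on which that summand exceeds $K$ for all $x\in Q_z$. On this cube $\varphi=A-K$, and its second derivative in the direction of $\nu_i$ is at least $K|\nu_i|^2$. A function $F$ on $[0,1]$ with $F''\ge c$ has $\int F^2\ge c'>0$, as two integrations by parts against $t^2(1-t)^2$ show. Applying this to $\varphi(x,\cdot)-m_1(x)$ along that direction gives
\[
v_0(x)\ge v_1(x)\ge ce^{-(r+C)^2/2}\ge ce^{-C|z|-r^2/2}.
\]
Thus $b^8v^{-3}\le Ce^{C|z|}$ on $Q_z$, and Assumption 3 holds. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{strict}.}
(a) A zero payout at $x$ implies a zero payout to the left of $x$, and we use this to save evaluations. Let $P(x)=\PP(\varphi(x,Y)>0)$. By monotonicity, the fourth moment of $\varphi(x,Y)$ is finite for every $x$. By Cauchy--Schwarz, $\sigma^2\ge(1-P)m_2$. Choose a unit interval $E$ on which $P\le1/4$. For $x\in E$ and $x'$ to the left of $E$, H\"older's inequality gives
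\[
\E\,\varphi(x,Y)\varphi(x',Y)\le\|\varphi(x,Y)\|_4\,P(x')^{1/4}\,m_2(x')^{1/2}.
\]
So the correlation of the two payouts is at most $CP(x')^{1/4}$. Choose a unit interval $E'$ to the left of $E$ on which this is at most $1/4$. On $E\cup E'$, $m$ and $\sigma$ are bounded, and $\sigma$ is bounded away from zero.

Consider the following procedure on a payout $\varphi'$. Draw $X$ and $X'$ uniformly from $E$ and $E'$, and draw one scenario $Y$. Put $\gamma=\min\{1,\eta+|\varphi'(X,Y)|/\eta\}$, and let $B$ be Bernoulli with mean $\gamma$. Return
\[
Z=\frac{\varphi'(X,Y)-m(X)}{\sigma(X)}+\frac{B\varphi'(X',Y)/\gamma-m(X')}{\sigma(X')},
\]
making the second evaluation only if $B=1$. The procedure is regular, because $\gamma\ge\eta$ is a Lipschitz function of $\varphi'(X,Y)$. Its mean is $\int_{E\cup E'}(m'-m)/\sigma$.

At $\varphi'=\varphi$ we have $\E T\le5/4+\eta$. If $\gamma<1$, then $\varphi(X',Y)\le\varphi(X,Y)<\eta$, so $B$ adds only $\mathcal O(\eta)$ to the variance. Hence $\Var Z\le5/2+\mathcal O(\eta)$. Choose $t>0$ so small that $\tilde p=p-t\mathbf 1_{E\cup E'}/\sigma$ is nonnegative. The means of $tZ$ and of (\ref{single}) add up to the integral of $\varphi'$. By (\ref{sub}), letting $\eta\to0$,
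\[
\sqrt{V_*}\le\sqrt{V_1}-2t+t\sqrt{25/8}<\sqrt{V_1}.
\]

(b) Draw $X'$ uniformly from $[L,L+1]$ and put $\hat S=\{\varphi'(X',Y)+K\}e^{-\mu X'}$. With an independent $X\sim p$, the procedures
\[
Z_1=\int(e^{\mu x}\hat S-K)^+p(x)\,dx,\qquad Z_2=\varphi'(X,Y)-(e^{\mu X}\hat S-K)^+
\]
are regular and use one and two evaluations, respectively. Their means add up to the integral of $\varphi'$. At $\varphi'=\varphi$ we have $|\hat S-S(Y)|\le Ke^{-\mu L}$. As $L\to\infty$, their works therefore tend to $\Var\E[\varphi\mid Y]$ and $0$. The claim follows from (\ref{sub}) and Theorem \ref{const}(c). \qed

\heading{REFERENCES}
{\small
\begin{description}
\item Aeckerle-Willems, C., Klebanov, I., and Weissmann, S. (2026), ``Error Bounds for Importance Sampling with Estimated Proposal Distributions,'' arXiv:2605.19989.
\item Bakhvalov, N. S. (1959), ``On the approximate calculation of multiple integrals,'' {\it Vestnik MGU}, 4, 3--18.
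\item Carpentier, A., and Munos, R. (2012), ``Minimax Number of Strata for Online Stratified Sampling given Noisy Samples,'' arXiv:1205.4095.
\item Chen, Y.-C., and Choe, Y. (2019), ``Importance Sampling and its Optimality for Stochastic Simulation Models,'' {\it Electronic Journal of Statistics}, 13, 3386--3423.
\item Choe, Y., Byon, E., and Chen, N. (2015), ``Importance sampling for reliability evaluation with stochastic simulation models,'' {\it Technometrics}, 57, 351--361.
\item Delyon, B., and Portier, F. (2021), ``Safe adaptive importance sampling: a mixture approach,'' {\it Annals of Statistics}, 49, 885--917.
\item Etor\'e, P., Fort, G., Jourdain, B., and Moulines, E. (2011), ``On adaptive stratification,'' {\it Annals of Operations Research}, 189, 127--154.
\item Giles, M. B. (2008), ``Multilevel Monte Carlo path simulation,'' {\it Operations Research}, 56, 607--617.
\item Gill, R. D., and Levit, B. Y. (1995), ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' {\it Bernoulli}, 1, 59--79.
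\item Heinrich, S. (2001), ``Multilevel Monte Carlo methods,'' in {\it Large-Scale Scientific Computing}, Berlin: Springer, 58--67.
\item Heinrich, S., and Sindambiwe, E. (1999), ``Monte Carlo complexity of parametric integration,'' {\it Journal of Complexity}, 15, 317--341.
\item Hesterberg, T. (1995), ``Weighted average importance sampling and defensive mixture distributions,'' {\it Technometrics}, 37, 185--194.
\item Kebaier, A., and Lelong, J. (2018), ``Coupling Importance Sampling and Multilevel Monte Carlo using Sample Average Approximation,'' {\it Methodology and Computing in Applied Probability}, 20, 611--641.
\item Li, J., and Simchi-Levi, D. (2026), ``Semiparametric Efficiency in Sequential Experiments: Characterization and Design via Average Propensity,'' arXiv:2606.31190.
\item Neddermeyer, J. C. (2008), ``Nonparametric Partial Importance Sampling for Financial Derivative Pricing,'' arXiv:0806.0539.
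\item --- (2009), ``Computationally Efficient Nonparametric Importance Sampling,'' {\it Journal of the American Statistical Association}, 104, 788--802.
\item Nemirovsky, A. S., and Yudin, D. B. (1983), {\it Problem Complexity and Method Efficiency in Optimization}, New York: Wiley.
\item Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994), ``Estimation of regression coefficients when some regressors are not always observed,'' {\it Journal of the American Statistical Association}, 89, 846--866.
\item Sagnol, G. (2011), ``Computing optimal designs of multiresponse experiments reduces to second-order cone programming,'' {\it Journal of Statistical Planning and Inference}, 141, 1684--1708.
\item Schaden, D., and Ullmann, E. (2020), ``On Multilevel Best Linear Unbiased Estimators,'' {\it SIAM/ASA Journal on Uncertainty Quantification}, 8, 601--635.
\item Sion, M. (1958), ``On general minimax theorems,'' {\it Pacific Journal of Mathematics}, 8, 171--176.
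\item Whitney, H. (1957), ``On functions with bounded $n$th differences,'' {\it Journal de Math\'ematiques Pures et Appliqu\'ees}, 36, 67--95.
\item --- (1959), ``On bounded functions with bounded $n$th differences,'' {\it Proceedings of the American Mathematical Society}, 10, 480--481.
\item Zhang, P. (1996), ``Nonparametric Importance Sampling,'' {\it Journal of the American Statistical Association}, 91, 1245--1253.
\end{description}}

\end{document}
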